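# Maximizing Extended Deep Submodular Functions With and Without Their Components

Claude

*Autonomous unpublished manuscript*

## Abstract

An Extended Deep Submodular Function (EDSF) is the minimum of $r$ deep submodular functions, called its components. EDSFs can represent every monotone set function, so any guarantee for optimizing them must restrict $r$. We ask what $r$ costs in welfare maximization, and whether an algorithm needs to see the components at all. When the components can be evaluated, we obtain a $(1-\varepsilon)/(4r)$ fraction of the optimal welfare in time polynomial in all parameters. This is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When only the minimum can be evaluated, we show that for fixed $r$ a constant fraction requires $\Omega(m^r)$ queries on $m$ items, and that the exponent $r+O(1)$ suffices. Furthermore, for every fixed $r$, queries to the minimum alone give an $\Omega(1/r)$ fraction of the welfare in polynomial time, as well as the optimal ratio $1-1/e-\varepsilon$ under any matroid constraint. The latter ratio was previously known with a separate oracle for each component. All results hold for arbitrary monotone submodular components.

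## 1 Introduction

Submodular functions model diminishing returns in machine learning and economics, and they admit strong optimization guarantees. For example, if all users have monotone submodular valuations, a $1-1/e$ fraction of the optimal social welfare can be obtained in polynomial time (Vondrák, 2008).

Deep Submodular Functions (DSFs) represent such valuations by neural networks (Bilmes & Bai, 2017). Hosseini et al. (2024) introduced EDSFs by taking the minimum of $r$ DSFs. They proved that $r=2^m$ suffices for every monotone function on $m$ items, and observed that small values of $r$ work well in practice. To allocate items, they learn an EDSF for each user, run gradient ascent on a concave relaxation, and round each item independently. No approximation guarantee is given for this method.

This raises two questions. First, how much welfare can be guaranteed when every valuation has $r$ components? Second, a user reports only the value of a bundle, and the components belong to the model. Must they be learned first, or is it enough that they exist?

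In this paper, we answer both questions. The best efficiency is $\Theta(1/r)$. It is attained by gradient ascent and independent rounding, provided that the relaxation is strengthened and most users are dropped at random before rounding. For fixed $r$, the existence of the components is enough. The difficulty is that the marginal values of a minimum can all vanish where components tie. We replace them by *look-ahead marginals*, which give approximate supergradients, and we show how to break ties between components that the algorithm cannot observe.

Section 2 contains the background. Section 3 states and proves the algorithmic results, and Section 4 gives the lower bounds.

### 1.1 Related Works

Maximizing a minimum of submodular functions was studied by Krause et al. (2008), who gave a bicriteria algorithm, later extended to matroids by Anari et al. (2019). The closest result to ours is due to Chekuri et al. (2010), who obtain $1-1/e-\varepsilon$ under a matroid constraint for fixed $r$. Udwani (2018) allows growing $r$ under a cardinality constraint. These algorithms evaluate the components separately. From Chekuri et al. we take swap rounding and the idea of guessing the items with large marginals. An oracle for the minimum alone appears in matroid intersection, where Bárász et al. (2024) show that it makes polymatroid intersection hard.

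Several hierarchies of valuations with complements admit welfare guarantees. Feige et al. (2015) obtain efficiency $1/(r+1)$ for level $r$ of the MPH hierarchy using demand queries, and Lemma 3.8 below is an adaptation of their rounding. With value queries, guarantees are known in terms of supermodular degree (Feige & Izsak, 2013) and supermodular width (Chen et al., 2019), through greedy algorithms that examine small sets of items. Both parameters are already $m/2$ for the two-component function $\min\{|A\cap S_1|,|A\cap S_2|\}$, where $S_1,S_2$ are the two halves of the ground set. We know of no earlier value-query welfare guarantee that depends only on $r$.

We also use the covering inequalities of Wolsey (1982) and the analysis by exponential clocks of Calinescu et al. (2007). Gradient ascent for a single DSF was analyzed by Bai et al. (2018).

## 2 Background

Let $S$ be a set of $m\ge2$ items. We write $f(u\mid A)=f(A\cup\{u\})-f(A)$ and $\nabla f(A)=(f(u\mid A))_{u\in S}$. For a vector $w$, we write $w(A)=\sum_{u\in A}w(u)$.

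**Definition 2.1** (Monotone Submodular Function). A function $f:2^S\to\mathbb R_{\ge0}$ is monotone submodular if $\nabla f(A)\ge\nabla f(B)\ge0$ whenever $A\subseteq B$. It is $\delta$-Lipschitz if all its marginals are at most $\delta$. We allow $f(\emptyset)>0$.

**Definition 2.2** ($r$-Component Function). An $r$-component function is $h=\min\{f_1,\dots,f_r\}$, where every $f_j$ is monotone submodular. The *slack* of component $j$ at $A$ is $s_j(A)=f_j(A)-h(A)$. The component is *active* at $A$ if its slack is zero.

Every EDSF built from $r$ monotone DSFs has this form. Also, $\min\{1,h/t\}$ is an $r$-component function for every $t>0$, with components $\min\{1,f_j/t\}$.

**Definition 2.3** (Welfare Maximization). Given valuations $v_1,\dots,v_n$, we seek a partition $S_1,\dots,S_n$ of $S$ maximizing $\sum_iv_i(S_i)$. The *efficiency* of an algorithm is its expected welfare divided by the optimum $\mathrm{OPT}$.

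**Definition 2.4** (Clock Process). Given rates $x\in[0,1]^S$, each item $u$ receives an independent exponential clock of rate $x_u$. The process started at $B$ is $A_\tau=B\cup\{u:u\text{ rings by time }\tau\}$. Unless stated otherwise, $B=\emptyset$.

**Lemma 2.5.** *Let $f$ be monotone submodular with values in $[0,1]$. Then $x\cdot\nabla f(A_\tau)$ is non-increasing in $\tau$, and*

$$M_f(\tau)=f(A_\tau)-f(A_0)-\int_0^\tau x\cdot\nabla f(A_\sigma)\,d\sigma$$

*is a martingale. If $f$ is $\delta$-Lipschitz, then $\Pr[\sup_\tau|M_f(\tau)|>\theta]\le\delta/\theta^2$ for all $\theta>0$.*

*Proof.* The first claim is submodularity, and the second is Dynkin's formula for a finite Markov chain. The second moment of $M_f$ is the expected sum of the squared jumps of $f(A_\tau)$. The jumps are at most $\delta$ and sum to at most $1$, so this is at most $\delta$. Doob's inequality gives the last claim. ∎

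We use the following known results.

**Lemma 2.6** (Edmonds, 1970). *If $f$ is monotone submodular and $\delta>0$, then $A\mapsto\min_{D\subseteq A}\{f(A\setminus D)+\delta|D|\}$ is monotone submodular and $\delta$-Lipschitz.*

**Lemma 2.7** (Chekuri et al., 2010). *Given a point $x$ in a matroid polytope, one can sample in polynomial time an independent set $I$ with $\Pr[u\in I]=x_u$, such that $\mathbb Ef(I)\ge\mathbb Ef(X)$ for every monotone submodular $f$. Here $X$ contains each $u$ independently with probability $x_u$. The sampling does not depend on $f$.*

**Lemma 2.8** (Lee et al., 2025). *For every $\varepsilon>0$ and all sufficiently large fixed $r$, packing a maximum number of disjoint sets from a given family of $r$-element sets has no polynomial-time $r/(12+\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 3 Maximizing Extended Deep Submodular Functions

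### 3.1 Model Definition

**Definition 3.1** (Visible and Hidden Components). The components of a function are *visible* if the algorithm can query the value of each of them. They are *hidden* if it can query only their minimum. In both cases $r$ is known.

Our main results are the following two theorems.

**Theorem 3.2.** *For $n$ users with $r$-component valuations, there are randomized algorithms with the following guarantees.*

1. *With visible components, efficiency $(1-\varepsilon)/(4r)$ in time $\mathrm{poly}(n,m,r,1/\varepsilon)$.*
2. *With hidden components, efficiency $\Omega(1/r^3)$ in time $m^r\,\mathrm{poly}(n,m,r)$.*
3. *With hidden components, efficiency $(1-1/e-\varepsilon)/(r+1)$ in polynomial time for fixed $r$ and $\varepsilon$.*

**Theorem 3.3.** *Fix $r$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given a matroid by an independence oracle and an $r$-component function $v$ with hidden components, returns an independent set $I$ with*

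$$\mathbb E\,v(I)\ge(1-1/e-\varepsilon)\max_{R\text{ independent}}v(R).$$

We first reduce all four statements to finding violated linear inequalities. We then construct three procedures that find them. Losses of $O(\varepsilon)$ are removed by rescaling $\varepsilon$.

### 3.2 Gradient Ascent with Cuts

**Definition 3.4** (Cut and Test). Let $h:2^S\to[0,1]$. A *cut* for $h$ is an inequality $a\cdot z\ge\beta$, with $a\in[0,2r]^S$ and $|\beta|\le1$, that holds for $z=\mathbf 1_R$ whenever $h(R)=1$.

A *test* for a property, with margin $\gamma$, takes $x\in[0,1]^S$ and either accepts or returns a cut with $a\cdot x\le\beta-\gamma$. If $x$ lacks the property, it must return a cut with at least inverse polynomial probability.

By repeating each test polynomially many times, we ensure that with probability $1-\varepsilon$ every vector accepted during the algorithm has the property. We assume this event from now on.

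Let $V=\max_iv_i(S)$, so that $V\le\mathrm{OPT}\le nV$, and assume $V>0$. A *level* is a multiple of $\varepsilon V/n$ in $(0,V]$. An *offer* $o$ belongs to one user and consists of a level $t_o$, a *core* $C_o\subseteq S$, and a function $h_o$ with a test.

A family $\mathcal O$ of offers is *complete* if, whenever $v_i(R)\ge t$ for a level $t$, user $i$ has an offer with $t_o=t$, $C_o\subseteq R$ and $h_o(R)=1$. For example, the *plain offers*, with $C_o=\emptyset$ and $h_o=\min\{1,v_i/t_o\}$, form a complete family.

For a target $W$, let $Q_W$ be the polytope of all $(y_o,z_o)_{o\in\mathcal O}$ satisfying

$$0\le z_{o,u}\le y_o,\qquad z_{o,u}=y_o\ \ (u\in C_o),$$

$$\sum_{o\text{ of user }i}y_o\le1,\qquad\sum_oz_{o,u}\le1,\qquad\sum_ot_oy_o\ge W.$$

> **Algorithm 1: Gradient Ascent with Cuts**
>
> 1. Set $y_{\min}=\varepsilon/|\mathcal O|$ and $\mu=\gamma y_{\min}/(5r^2m)$. Start at any point of $Q_W$.
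> 2. Test $x_o=z_o/y_o$ for every offer with $y_o\ge y_{\min}$.
> 3. If all are accepted, discard the other offers and stop.
> 4. Otherwise take one returned cut $(a,\beta)$, for an offer $o$. Add $\mu a$ to $z_o$, subtract $\mu\beta$ from $y_o$, project onto $Q_W$, and return to step 2.

**Lemma 3.5.** *Given a complete family with tests of margin $\gamma$, we can find weights $y_o\ge0$ and accepted vectors $x_o$, equal to $1$ on $C_o$, such that*

$$\sum_{o\text{ of user }i}y_o\le1,\qquad\sum_oy_ox_{o,u}\le1,\qquad\sum_ot_oy_o\ge(1-2\varepsilon)\mathrm{OPT}.\tag{1}$$

*The number of steps is polynomial in $n,m,r,|\mathcal O|,1/\gamma$ and $1/\varepsilon$.*

*Proof.* Round each user's value in an optimal allocation down to a level or to zero. The total is some $W^*\ge\mathrm{OPT}-\varepsilon V$. By completeness, $Q_{W^*}$ contains a point $p^*$ in which every pair $(y_o,z_o)$ is either zero or $(1,\mathbf 1_R)$ with $h_o(R)=1$.

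Let $p$ be the current point and let $g=(-\beta,a)$ be the direction used in step 4. Then $g\cdot p^*\ge0$, $g\cdot p\le-\gamma y_{\min}$ and $\|g\|^2\le5r^2m$. Projection does not increase the distance to $p^*$. Hence each step decreases $\|p-p^*\|^2$ by at least

$$2\mu\gamma y_{\min}-5r^2m\mu^2=\mu\gamma y_{\min}.$$

Initially this quantity is at most $|\mathcal O|(m+1)$, which bounds the number of steps. Rounding to polynomially many bits before each projection does not affect the argument.

We run the algorithm with this step limit for every multiple $W\le nV$ of $\varepsilon V/n$ with $Q_W\ne\emptyset$, and keep the largest $W$ for which it stops. Then $W\ge W^*$, and the discarded offers contribute at most $\varepsilon V$. ∎

### 3.3 Visible Components

**Lemma 3.6.** *Let $h$ have visible components $f_j$ with values in $[0,1]$. Let $0<\kappa<1/2$ and $\bar\tau=\ln(1/\kappa)$. There is a test with margin $\kappa/2$, polynomial in $m,r,1/\kappa$, for the property*

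$$\varphi_j(\tau):=\mathbb Ef_j(A_\tau)\ge1-e^{-\tau}-\kappa\qquad\text{for all }j\text{ and all }\tau\le\bar\tau.\tag{2}$$

*Proof.* By submodularity, $f_j(B)+\nabla f_j(B)\cdot z\ge1$ is a cut for every $B$ and $j$. The test picks $j$ and $\sigma\in[0,\bar\tau]$ uniformly and tries $B=A_\sigma$.

Let $\pi_j(\sigma)$ be the probability that $x$ violates this cut by at least $\kappa/2$. Lemma 2.5 gives $\varphi_j+\varphi_j'\ge1-\kappa/2-\pi_j$. Therefore, for $\tau\le\bar\tau$,

$$\varphi_j(\tau)\ge\int_0^\tau e^{\sigma-\tau}\big(1-\kappa/2-\pi_j(\sigma)\big)\,d\sigma\ge1-e^{-\tau}-\frac\kappa2-\int_0^{\bar\tau}\pi_j.$$

If (2) fails, the test thus succeeds with probability at least $\kappa/(2r\bar\tau)$. ∎

*Proof of Theorem 3.2(1).* Apply Lemma 3.5 to the plain offers and this test, with $\kappa=(\varepsilon/4r)^2$. We round in two steps.

1. Each user $i$ independently selects offer $o$ with probability $y_o/(2r)$ and sets $x_i=x_o$. With the remaining probability, the user drops out and sets $x_i=0$.
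2. Each item $u$ independently goes to user $i$ with probability proportional to $x_{i,u}$. If all these numbers are zero, it goes to any user.

The second step is equivalent to running a clock process for every user and giving each item to the user whose clock rings first.

Fix a user $i$, its selected offer $o$, and a component $f_j$ of $h_o$. Let $A_\tau$ be this user's process. By (1), the probability that another user's clock for $u$ rings before time $\tau$ is at most $\tau/(2r)$. These clocks are independent of the process of user $i$.

By submodularity, $f_j(S_i)$ is at least $f_j(A_{\bar\tau})$ minus the jumps of $f_j(A_\tau)$, up to time $\bar\tau$, caused by items that user $i$ loses. Taking expectations, integrating by parts and using (2), we get

$$\begin{aligned}\mathbb Ef_j(S_i)&\ge\varphi_j(\bar\tau)-\frac1{2r}\int_0^{\bar\tau}\tau\varphi_j'(\tau)\,d\tau\\&\ge\varphi_j(\bar\tau)-\frac1{2r}\int_0^{\bar\tau}(1-\varphi_j(\tau))\,d\tau\ \ge\ 1-2\kappa-\frac{1+\kappa\bar\tau}{2r}.\end{aligned}$$

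Since $1-h_o\le\sum_j(1-f_j)$ and $\kappa\bar\tau\le\sqrt\kappa$, it follows that

$$\mathbb Eh_o(S_i)\ge\tfrac12-2r\kappa-\tfrac12\sqrt\kappa\ge\tfrac{1-\varepsilon}2.$$

Finally, $v_i\ge t_oh_o$. The expected welfare is therefore at least $\frac{1-\varepsilon}{4r}\sum_ot_oy_o$, and (1) completes the proof. ∎

### 3.4 Look-Ahead Marginals

From now on, $h=\min_jf_j$ has hidden components with values in $[0,1]$. We have

$$h(u\mid A)=\min_j\{s_j(A)+f_j(u\mid A)\}.\tag{3}$$

In particular, $h(u\mid A)\le f_j(u\mid A)$ if $j$ is active at $A$. For an integer $k\ge1$, define the *look-ahead marginal*

$$w_B^k(u)=\max_{|U|<k}h(u\mid B\cup U).$$

This vector can be computed with $O(m^k)$ queries. By (3) and submodularity,

$$0\le w_B^k(u)\le\max_jf_j(u\mid B).\tag{4}$$

The next lemma shows that looking ahead by a bounded number of items controls the value of adding any set.

**Lemma 3.7.** *Let $B,R\subseteq S$.*

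*(a) We have $h(B\cup R)\le h(B)+r\,w_B^r(R)$.*

*(b) Let $1/\xi$ be a positive integer and $k=(1+1/\xi)^r$. If the components are $\delta$-Lipschitz, then*

$$h(B\cup R)\le h(B)+(1+\xi)\,w_B^k(R)+k\delta.$$

*Proof.* In part (a), set $k=r$. Write $w=w_B^k$ and order $R$ by non-increasing $w$. Let $d_j(u)=f_j(u\mid B\cup R_{<u})$, where $R_{<u}$ is the set of items preceding $u$. Then $f_j(B\cup R)=f_j(B)+d_j(R)$.

Consider $T\subseteq R$ with $|T|\le k$, and let $j$ be active at $B\cup T$. For every final segment $T'$ of $T$,

$$\begin{aligned}d_j(T')&\le f_j(B\cup T)-f_j(B\cup(T\setminus T'))\\&\le h(B\cup T)-h(B\cup(T\setminus T'))\le w(T').\end{aligned}\tag{5}$$

The three inequalities use submodularity, the choice of $j$, and the definition of $w$, respectively. Similarly, $f_j(B)+d_j(T)\le h(B\cup T)\le h(B)+w(T)$. Hence

$$h(B\cup R)\le h(B)+w(T)+d_j(R\setminus T).\tag{6}$$

(a) Call $u$ *heavy* for $j$ if $d_j(u)>r\,w(u)$. Let $T$ consist of the first heavy item of each component that has one. If $u$ is this item for $j$, the final segment $T'$ starting at $u$ satisfies $d_j(T')>r\,w(u)\ge w(T')$. By (5), such a component is not active at $B\cup T$. An active component therefore has no heavy items, and (6) proves (a).

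(b) Now call $u$ heavy for $j$ if $d_j(u)>(1+\xi)w(u)$. Let $J$ be the set of components with at least $k$ heavy items. Put $c_i=(1+1/\xi)^{r-i}$ for $1\le i\le r$, so that

$$\sum_ic_i\le k,\qquad\sum_{i'>i}c_{i'}\le\xi c_i.$$

Scan $R$ in $|J|$ consecutive stages. Stage $i$ ends as soon as some component of $J$ not yet selected has $c_i$ heavy items within the stage. Select one such component, and let $T_i$ be these $c_i$ items. An unselected component has at most $c_1+\dots+c_{i-1}$ heavy items before stage $i$, so every stage ends.

Let $T=\bigcup_iT_i$. Suppose that $j$ was selected in stage $i$, and let $T'=\bigcup_{i'\ge i}T_{i'}$. Because $w$ is non-increasing along $R$,

$$w(T')\le(1+\xi)\,w(T_i)<d_j(T_i)\le d_j(T').$$

By (5), no component of $J$ is active at $B\cup T$. An active component $j$ thus has fewer than $k$ heavy items, and so $d_j(R\setminus T)\le(1+\xi)w(R\setminus T)+k\delta$. Now (6) proves (b). ∎

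For the next step, we need to resolve conflicts between random bundles.

**Lemma 3.8.** *Suppose that users with $r$-component valuations request independent random bundles $X_i$, with $\sum_i\Pr[u\in X_i]\le\Lambda$ for every item $u$. Give each item to its first requester in a uniformly random order. Then $\mathbb Ev_i(S_i)\ge\mathbb Ev_i(X_i)/(r\Lambda+1)$ for every $i$.*

*Proof.* Generate the order by independent uniform times in $[0,1]$. Condition on $X_i=X$, with $v_i(X)>0$, and on the time $\sigma$ of user $i$. Fix an order on $X$.

For each component $g_j$ of $v_i$, independently choose an item $u\in X$ with probability $g_j(u\mid X_{<u})/g_j(X)$, or no item with the remaining probability. Let $E$ be the set of chosen items. For $Y\subseteq X$, submodularity shows that $g_j(Y)/g_j(X)$ is at least the probability that component $j$ chooses no item outside $Y$. Hence

$$v_i(Y)\ge v_i(X)\Pr[E\subseteq Y].$$

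Now fix $E$ and put $q_{i'}=\Pr[X_{i'}\cap E\ne\emptyset]$. Then $\sum_{i'\ne i}q_{i'}\le r\Lambda$. User $i$ receives all of $E$ with probability

$$\prod_{i'\ne i}(1-\sigma q_{i'})\ge\prod_{i'\ne i}(1-\sigma)^{q_{i'}}\ge(1-\sigma)^{r\Lambda}.$$

Integrating over $\sigma$ proves the lemma. ∎

*Proof of Theorem 3.2(2).* By Lemma 3.7(a), $h(B)+r\,w_B^r\cdot z\ge1$ is a cut for every $B$. The test tries $B=A_{4r^2}$.

By Lemma 2.5, $\mathbb E[x\cdot\nabla f_j(A_\tau)]\le1/\tau$. Together with (4), this gives $\mathbb E[r\,w_B^r\cdot x]\le1/4$. If $\mathbb Eh(B)<1/4$, then Markov's inequality shows that $h(B)+r\,w_B^r\cdot x\le3/4$ with probability at least $1/3$. We thus have a test with margin $1/4$ for the property $\mathbb Eh(A_{4r^2})\ge1/4$.

Apply Lemma 3.5 to the plain offers, with a small constant $\varepsilon$. Each user selects offer $o$ with probability $y_o$ and requests the set $A_{4r^2}$ generated with rates $x_o$. Lemma 3.8 with $\Lambda=4r^2$ gives expected welfare at least $\sum_ot_oy_o/(16r^3+4)$. ∎

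### 3.5 Breaking Hidden Ties

Look-ahead marginals can overestimate the growth of $h$ by a factor of $r$. This happens when the components tie and depend on disjoint items, since $w$ can then reveal all their gradients at once. We now show how to move to a nearby set where the overestimate is negligible.

Fix $r$ and a constant $\kappa\le1/10$ such that $1/\kappa$ is an integer. Define the following constants, in this order:

$$\xi=\kappa^2,\qquad k=(1+1/\xi)^r,\qquad\eta=\frac{\xi^2}{2k},\qquad G_0=\frac{2r}\kappa,\qquad N=r+\Big\lceil\frac{G_0}\eta\Big\rceil,$$

$$\lambda_i=\Big(\frac\eta{4NG_0}\Big)^i\quad(1\le i\le r),\qquad\delta=\frac{(\eta\lambda_r)^2}4.$$

They satisfy $k\delta<\eta\lambda_r/2\le\xi$ and $r\delta/\xi^2\le\kappa/2$.

In Lemmas 3.10–3.12, the components are $\delta$-Lipschitz and $x\in[0,1]^S$ is fixed. We write $w_B=w_B^k$, and we let $x_Z$ be the vector $x$ with its coordinates outside $Z$ set to zero. The analysis uses the potential

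$$G(B)=\sum_jx\cdot\nabla f_j(B),$$

which is non-negative and does not increase as $B$ grows. The algorithm never evaluates it.

**Definition 3.9** (Tight Set and Cell). A set $B$ is *tight* if some component $j$ active at $B$ satisfies

$$(1-2\xi)\,x\cdot w_B\le x\cdot\nabla f_j(B)+\xi.$$

For $|U|<k$, let $Z_U=\{u:h(u\mid B\cup U)\ge(1-2\xi)w_B(u)\}$. A *cell* at $B$ is a set of the form $Z_{U_\ell}\setminus(Z_{U_1}\cup\dots\cup Z_{U_{\ell-1}})$ with $\ell\le k$.

There are $m^{O(k^2)}$ cells, and they can be listed using queries to $h$ alone.

**Lemma 3.10.** *Suppose that $B$ is not tight, and let $j'$ be active at $B$. Then one of the following holds.*

*(I) $G(B\cup U)\le G(B)-\eta$ for some $U$ with $|U|<k$.*

*(II) There are a cell $Z$ and a component $j$ with $s_j(B)\le k\delta$ such that*

$$x_Z\cdot\nabla f_j(B)\ge x_Z\cdot\nabla f_{j'}(B)+4\eta.$$

*Proof.* Assume that (I) fails, and write $w=w_B$. Define the *type* of an item $u$ with $w(u)>0$ to be $(q_1,\dots,q_r)$, where $q_j$ is the largest multiple of $\xi$ in $[0,1]$ not exceeding $f_j(u\mid B)/w(u)$. There are at most $k$ types.

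For each type $\ell$ that occurs, choose an item $u_\ell$ of this type with the largest $w$. Choose also a set $U_\ell$ attaining the maximum in the definition of $w(u_\ell)$. We show that this one set nearly attains the maximum for most items of the type.

Let $A=B\cup U_\ell$. By (3) and submodularity, $s_j(A)+f_j(u_\ell\mid B)\ge w(u_\ell)$ for all $j$. Slacks are non-negative, so every item $u$ of this type satisfies

$$s_j(A)\ge\max\{0,1-q_j-\xi\}\,w(u_\ell)\ge(1-q_j-\xi)\,w(u).$$

Put $\Delta_\ell=\sum_j(\nabla f_j(B)-\nabla f_j(A))\ge0$. Since $f_j(u\mid B)\ge q_jw(u)$, equation (3) gives

$$h(u\mid A)\ge(1-\xi)\,w(u)-\Delta_\ell(u).$$

Thus an item of type $\ell$ outside $Z_{U_\ell}$ has $w(u)<\Delta_\ell(u)/\xi$. Moreover, $x\cdot\Delta_\ell<\eta$ because (I) fails. The items outside $\bigcup_\ell Z_{U_\ell}$ therefore contribute at most $k\eta/\xi=\xi/2$ to $x\cdot w$.

Let $Y_\ell=Z_{U_\ell}\setminus\bigcup_{\ell'<\ell}Z_{U_{\ell'}}$. These are disjoint cells. Let $j_\ell$ be active at $B\cup U_\ell$. Then

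$$s_{j_\ell}(B)\le h(B\cup U_\ell)-h(B)\le k\delta,$$

and every $u\in Y_\ell$ satisfies $f_{j_\ell}(u\mid B)\ge h(u\mid B\cup U_\ell)\ge(1-2\xi)w(u)$. As $B$ is not tight,

$$\sum_\ell x_{Y_\ell}\cdot\big(\nabla f_{j_\ell}(B)-\nabla f_{j'}(B)\big)\ge(1-2\xi)\,x\cdot w-\frac\xi2-x\cdot\nabla f_{j'}(B)>\frac\xi2.$$

Some term is at least $\xi/(2k)\ge4\eta$, which gives (II). ∎

A *move* from $B$ is one of the following operations:

- add a set $U$ with $|U|<k$;
- for a cell $Z$ at $B$ and an index $i\le r$, run the clock process from $B$ with rates $x_Z$ for time $\lambda_i$.

There are polynomially many moves from each set.

**Lemma 3.11.** *Suppose that $G(B_0)\le G_0$. Starting from $B_0$, make $N$ uniformly random moves. With inverse polynomial probability, some visited set $B$ is tight and has $h(B)\le h(B_0)+\xi$.*

*Proof.* We describe a successful sequence of moves. Along the way we mark some components as *retired*. Initially none is retired.

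Suppose that the current set $B$ is not tight and that $i-1$ components are retired. We claim that some move, with probability at least $1/2$, produces a set $B'$ such that

$$h(B')\le h(B)+2G_0\lambda_i\tag{7}$$

and one of the following holds:

- $G(B')\le G(B)-\eta$;
- a component $j$ with $s_j(B)\le k\delta$ has $s_j(B')\ge\eta\lambda_i$.

If only the second outcome holds, we retire one such $j$.

In case (I) of Lemma 3.10, we add $U$. This increases $h$ by at most $k\delta$, so the claim holds.

In case (II), we run the process with rates $x_Z$ for time $\lambda=\lambda_i$. By Lemma 2.5, both $|M_{f_j}(\lambda)|$ and $|M_{f_{j'}}(\lambda)|$ are at most $\eta\lambda$ with probability at least $1-2\delta/(\eta\lambda)^2\ge1/2$. On this event,

$$h(B')\le f_{j'}(B')\le h(B)+\lambda\big(x_Z\cdot\nabla f_{j'}(B)+\eta\big),$$

which implies (7). If $G(B')>G(B)-\eta$, then $x_Z\cdot\nabla f_j$ decreases by less than $\eta$ during the move. Therefore

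$$f_j(B')\ge h(B)+\lambda\big(x_Z\cdot\nabla f_j(B)-2\eta\big).$$

Subtracting the two bounds and using (II) gives $s_j(B')\ge\eta\lambda$. This proves the claim.

Consider at most $N$ such steps. After the $i$-th retirement, the remaining steps increase $h$ by at most $2NG_0\lambda_{i+1}=\eta\lambda_i/2$. The retired component does not decrease, so its slack stays at least $\eta\lambda_i/2>k\delta$. Hence no component is retired twice. Since some component is always active, there are at most $r-1$ retirements.

The potential $G$ can drop by $\eta$ at most $G_0/\eta$ times. A tight set is therefore reached in fewer than $N$ steps, and by (7) the total increase of $h$ is at most $2NG_0\lambda_1\le\xi$. Each step is chosen and succeeds with inverse polynomial probability, and $N$ is a constant. ∎

**Lemma 3.12.** *Let $\theta=1-1/e-6\kappa$. Using only queries to $h$, there is a polynomial-time test with margin $\kappa$ for the property*

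$$\Pr[h(A_1)\ge\theta]\ge1-\kappa.\tag{8}$$

*Proof.* By Lemma 3.7(b), every set $B$ gives the cut

$$h(B)+(1+\xi)\,w_B\cdot z+k\delta\ge1.\tag{9}$$

The test samples the clock process with rates $x$. It makes $N$ random moves from each of $A_\kappa,A_{2\kappa},\dots,A_1$, and checks (9) at every visited set.

Suppose that (8) fails. By Lemma 2.5, with probability at least $\kappa-r\delta/\xi^2\ge\kappa/2$, we have $h(A_1)<\theta$ and $|M_{f_j}(\tau)|\le\xi$ for all $j$ and $\tau$. Fix such a path. Put $h_i=h(A_{i\kappa})$ and $D_i=(h_i-h_{i-1})/\kappa$.

Some $i\le1/\kappa$ satisfies

$$h_i+D_i<1-5\kappa.\tag{10}$$

Indeed, otherwise the numbers $b_i=1-5\kappa-h_i$ satisfy $(1+\kappa)b_i\le b_{i-1}$. Then $b_{1/\kappa}\le(1+\kappa)^{-1/\kappa}\le1/e+\kappa$, which contradicts $h(A_1)<\theta$.

Take such an $i$ and let $B_0=A_{i\kappa}$. By Lemma 2.5, every component satisfies

$$\kappa\,x\cdot\nabla f_j(B_0)\le\int_{(i-1)\kappa}^{i\kappa}x\cdot\nabla f_j(A_\sigma)\,d\sigma\le f_j(B_0)-h_{i-1}+2\xi.\tag{11}$$

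In particular, $G(B_0)\le G_0$. By Lemma 3.11, with inverse polynomial probability the test visits a tight set $B\supseteq B_0$ with $h(B)\le h_i+\xi$.

Let $j$ be the active component in the definition of tightness. Then $f_j(B_0)\le h(B)\le h_i+\xi$, so (11) gives

$$x\cdot\nabla f_j(B)\le x\cdot\nabla f_j(B_0)\le D_i+3\kappa.$$

Since $(1+\xi)/(1-2\xi)\le1+4\xi$ and $D_i+3\kappa+\xi\le1$, tightness implies

$$(1+\xi)\,x\cdot w_B\le D_i+3\kappa+5\xi.$$

At $z=x$, the left side of (9) is therefore at most $h_i+D_i+3\kappa+7\xi$. By (10) and $7\xi\le\kappa$, this is less than $1-\kappa$. ∎

It remains to remove the Lipschitz assumption. We cannot simply delete the items with large marginals, because the components that have these marginals are hidden. We smooth all components at once instead.

**Lemma 3.13.** *Let $v$ be any $r$-component function, let $t>0$ and $C\subseteq S$, and define*

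$$h_{t,C}(A)=\min_{D\subseteq A}\Big\{\min\{1,\,v(C\cup(A\setminus D))/t\}+\delta|D|\Big\}.$$

*Then $h_{t,C}$ has $r$ components that are $\delta$-Lipschitz with values in $[0,1]$. It can be evaluated with $m^{O(1/\delta)}$ queries to $v$, and $v(C\cup A)\ge t\,h_{t,C}(A)$. Moreover, if $v(R)\ge t$, then $h_{t,C}(R)=1$ for some $C\subseteq R$ with $|C|\le r/\delta$.*

*Proof.* Let $g_1,\dots,g_r$ be the components of $\min\{1,v/t\}$. Exchanging the minima over $D$ and $j$ and applying Lemma 2.6 gives the first claim. Sets $D$ with $|D|>1/\delta$ are never optimal, which bounds the number of queries. Taking $D=\emptyset$ gives the inequality.

For the last claim, start with $C=\emptyset$. Add an item $u\in R$ to $C$ as long as $g_j(u\mid C)>\delta$ for some $j$. Each addition increases $\sum_jg_j(C)$ by more than $\delta$, so $|C|\le r/\delta$. At the end, submodularity gives

$$g_j(C\cup(R\setminus D))\ge g_j(R)-\delta|D|=1-\delta|D|$$

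for all $j$ and all $D\subseteq R$. Hence $h_{t,C}(R)=1$. ∎

*Proof of Theorem 3.2(3).* Give each user an offer with function $h_{t,C}$ for every level $t$ and every core $C$ with $|C|\le r/\delta$. By Lemma 3.13, this family is complete and has polynomial size. Apply Lemma 3.5 with the test of Lemma 3.12.

Each user selects offer $o$ with probability $y_o$ and requests $C_o\cup A_1$, generated with rates $x_o$. This bundle contains $u$ with probability at most $x_{o,u}$. By (8), its expected value is at least $t_o\theta(1-\kappa)$. Lemma 3.8 with $\Lambda=1$ completes the proof, on taking $\kappa\le\varepsilon$. ∎

*Proof of Theorem 3.3.* Let $R$ be optimal, and let $V_0$ be the largest value of an independent set with at most $r$ items. Choosing the best singleton of $R$ for each component shows that $V_0\le v(R)\le mV_0$. We may assume $V_0>0$.

We try all $t=V_0(1+\kappa)^i\le mV_0$ and all independent sets $C$ with $|C|\le r/\delta$, and return the best set found. For one of these choices, $t\ge v(R)/(1+\kappa)$, $C\subseteq R$ and $h_{t,C}(R)=1$. Write $h=h_{t,C}$, with components $f_j$.

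Run Algorithm 1 with this single offer and $y=1$, projecting onto the face of the matroid polytope on which $x_u=1$ for $u\in C$. The face contains $\mathbf 1_R$. The distance argument of Lemma 3.5 therefore yields, within a polynomial step limit, a point $x$ satisfying (8).

Round $x$ to an independent set $I\supseteq C$ by Lemma 2.7. Each function $\min\{\theta,f_j\}$ is monotone submodular, and $A_1$ contains $u$ with probability at most $x_u$. Hence $\mathbb E\min\{\theta,f_j(I)\}\ge\theta(1-\kappa)$. Summing the deficits from $\theta$ over the components gives $\mathbb Eh(I)\ge\theta(1-r\kappa)$. Since $v(I)\ge t\,h(I)$, taking $\kappa$ to be a small multiple of $\varepsilon/r$ proves the theorem. ∎

## 4 Lower Bounds

The ratio in Theorem 3.3 is optimal for polynomially many value queries, already for $r=1$ (Nemhauser & Wolsey, 1978). We now show that the dependence on $r$ is necessary in both the efficiency and the number of queries.

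### 4.1 Efficiency

**Theorem 4.1.** *Let $\varepsilon>0$ and let $r$ be fixed and sufficiently large. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has efficiency $(12+\varepsilon)/r$ on explicitly given EDSFs with $r$ modular components.*

*Proof.* For each set $E_i$ of a packing instance, create a user with $v_i(A)=\min_{u\in E_i}|A\cap\{u\}|$. The welfare is the number of users who receive their whole set. The claim follows from Lemma 2.8. ∎

The same valuations show why users must be dropped before rounding. Suppose that $n$ users all want the same $r$ items. Giving each user a $1/n$ share of every item is optimal for the relaxation of Hosseini et al. (2024), and it is the starting point of their gradient ascent. Rounding this point independently has efficiency $n^{1-r}$, which tends to zero already for $r=2$.

### 4.2 Number of Queries

**Theorem 4.2.** *Let $r$ divide $m$ and let $0<\alpha\le1$. With hidden components, an algorithm that has efficiency $\alpha$ for $m/r$ users and makes at most $q$ queries satisfies*

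$$q+1\ge\frac\alpha2\Big(\frac{\alpha m}{2r}\Big)^r.$$

*This holds even when every component is a DSF with one neuron. The same bound holds for an $\alpha$-approximation under a cardinality constraint.*

*Proof.* Let $n=m/r$ and $L=2r/\alpha$. Choose a uniformly random partition of $S$ into $r$-element sets $R_1,\dots,R_n$, and define

$$v_i(A)=\min_{u\in R_i}\min\Big\{1,\frac{|A|}L+|A\cap\{u\}|\Big\}.$$

Then $\mathrm{OPT}=n$. Let $v_0(A)=\min\{1,|A|/L\}$. The values $v_i(A)$ and $v_0(A)$ differ only if $|A|<L$ and $R_i\subseteq A$. For fixed $i$ and $A$, this has probability at most $(L/m)^r$.

Fix the algorithm's random choices and simulate it for at most $q$ queries, answering each according to $v_0$. The true run differs from this simulation with probability at most $q(L/m)^r$. The allocation produced by the simulation, if any, has expected true welfare at most $m/L+n(L/m)^r$. Therefore

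$$\alpha\le\frac rL+(q+1)\Big(\frac Lm\Big)^r,$$

which gives the bound. The same argument applies to maximizing $v_1$ over sets with at most $r$ items. ∎

## 5 Discussion

For fixed $r$, Theorems 3.2(2) and 4.2 determine the exponent of $m$ needed for constant efficiency, up to an additive absolute constant. For growing $r$, the two access models are far apart. With $r=\Theta(\log m)$, visible components give efficiency $\Omega(1/\log m)$ in polynomial time, while hidden components require superpolynomially many queries even for efficiency $m^{-0.99}$.

The loss of a factor $r$ requires many users. On the ground set of user–item pairs, the welfare function has $r^n$ components, and the allocations form a partition matroid. For fixed $n$ and $r$, Theorem 3.3 therefore gives efficiency $1-1/e-\varepsilon$ with hidden components.

The main limitation is the running time in Theorems 3.2(3) and 3.3, where the exponent of $m$ is $(r/\varepsilon)^{O(r^2)}$. These two algorithms are not practical, and we do not know whether their guarantees can be reached with exponent $r+O(1)$. We have also not determined the best constant in the efficiency $\Theta(1/r)$. The algorithm for visible components needs only evaluations of the network, projections and sampling, but we have not evaluated it experimentally.

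## 6 Conclusions

The number of components of an EDSF determines how well welfare can be approximated: under a standard complexity assumption, the best polynomial-time efficiency is $\Theta(1/r)$. For fixed $r$, both this efficiency and the optimal ratio under a matroid constraint can be reached by querying the valuation directly, without learning its components.

## Broader Impact

This work is theoretical. Its rounding procedures maximize total welfare and can leave many users with nothing, so applications that require fairness would need further constraints.

## References

- N. Anari, N. Haghtalab, J. Naor, S. Pokutta, M. Singh, and A. Torrico. Structured robust submodular maximization: Offline and online algorithms. *AISTATS*, 2019.
- W. Bai, W. S. Noble, and J. Bilmes. Submodular maximization via gradient ascent: The case of deep submodular functions. *NeurIPS*, 2018.
- M. Bárász, K. Bérczi, T. Király, T. Oki, Y. Yamaguchi, and Y. Yokoi. Matroid intersection under minimum rank oracle. arXiv preprint, 2024.
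- J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- W. Chen, S.-H. Teng, and H. Zhang. Capturing complementarity in set functions by going beyond submodularity/subadditivity. *ITCS*, 2019.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. *AAAI*, 2015.
- U. Feige and R. Izsak. Welfare maximization and the supermodular degree. *ITCS*, 2013.
- S. M. Hosseini, A. Jamshidi, S. M. Noormousavi, M. Jafari Siavoshani, and N. Omidvar. Extended deep submodular functions. arXiv:2409.12053, 2024.
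- A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *Journal of Machine Learning Research*, 9, 2008.
- E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. *STOC*, 2025.
- G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3, 1978.
- R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*, 2018.
- J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. *STOC*, 2008.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.
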